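# Graph Field Integrators Without Connected Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

Choromanski et al. (2023) proved that, on $N$-vertex graphs of bounded connected treewidth, the matrix $[f(\mathrm{dist}(w,v))]$ can be applied to a vector in time $O(N\log^2 N)$, for every function $f$. We give a simpler proof. The original algorithm constructs a tree-decomposition with connected bags, and enlarges every subproblem to restore its distances and its connected treewidth. We show that neither step is needed. If a connected subgraph has few boundary vertices, then the vertices outside it see that boundary in only $O(1)$ ways, however far apart the boundary vertices lie. Ordinary separators therefore suffice, and connected bags are used in just one paragraph of the analysis. For exponential kernels, the same algorithm runs in time $O(N\log N)$.

## 1 Introduction & Related Work

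Take a connected, undirected, unweighted graph $G=(V,E)$ with $N$ vertices and shortest-path distance $\mathrm{dist}$. Given a function $f:\mathbb R\to\mathbb C$ and a field $\mathbf x\in\mathbb R^V$, *graph-field integration* (GFI) asks for the sums

$$i(v)=\sum_{w\in V}f(\mathrm{dist}(w,v))\,x_w,\qquad v\in V. \tag{1}$$

Tensor fields can be handled one coordinate at a time, and disconnected graphs one component at a time.

Direct evaluation of Eq. 1 takes quadratic time. For trees, Choromanski et al. (2022) reached $O(N\log^2N)$ by combining balanced separators with the Fast Fourier Transform (FFT). Choromanski et al. (2023, Theorem 2.4) extended this bound to graphs of *bounded connected treewidth* (BCTW). Theirs is the closest work to ours, and the only earlier proof of the theorem that we know.

Later papers treat weighted trees (Choromanski et al., 2024) and adapt to the shape of a tree (Roy et al., 2026). Choromanski et al. (2026) allow any graph of bounded treewidth, using a geometric recursion in the spirit of Cabello & Knauer (2009). The exponent of their logarithm grows with the width, so their bound does not imply the BCTW theorem.

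The 2023 proof classifies the vertices on both sides of a separator by their relative distances to it. It bounds the number of classes by making the separator connected, and much of its length goes into supplying such separators throughout the recursion. This task is substantial in its own right: the recent algorithm of Chakraborty et al. (2026, Theorem 1.3(b)) for finding decompositions with connected bags takes cubic time. This raises a question: *does the integrator need connected separators at all?*

We show that it does not. Our proof simplifies the original in three ways.

1. **No connected decomposition is computed.** Its existence is enough (Lemma 2.6). This removes the algorithmic refinement of tree-decompositions behind Lemma A.4 of the 2023 paper, including the three theorems of its Sec. A.3.
2. **No subproblem is repaired.** Step 2.1 of the original proof adds shortest paths to restore distances, adds more vertices to restore connected treewidth, and then subtracts the contribution of the added vertices. We recurse on disjoint vertex sets in the fixed metric of $G$, and obtain all distances from one formula (Eq. 3).
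3. **Only one side of a cut is classified.** We group the sources $w$ and leave the targets $v$ ungrouped, so there are no pairs of classes. This is what makes ordinary separators usable.

Several ingredients are borrowed. The scheme of separators, signature vectors and Hankel products comes from Choromanski et al. (2022; 2023). The one-sided identity in Eq. 4 is the pattern-to-vertex distance of Fredslund-Hansen et al. (2020), which builds on Li & Parter (2019); see also Le & Wulff-Nilsen (2023). Balancing a set together with its boundary is standard in treewidth algorithms (Reed, 1992; Bodlaender et al., 2016). The diameter estimate in Sec. A.1 is a variant of the bound of Coudert et al. (2016) for minimal separators. Our contribution is the signature count of Lemma 2.6 and its use to bypass connected separators. The main theorem is proved here from the three standard tools listed in Sec. 2.1.

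## 2 RegionIntegrator

### 2.1 Tractability and BCTW Graphs

As in the earlier work, exact arithmetic operations and evaluations of $f$ have unit cost. The graph is given by adjacency lists, with no decomposition supplied.

**Definition 2.1** (tractability; Choromanski et al., 2022). For a family $\mathcal G$ of graphs, the pair $(\mathcal G,f)$ is *$T$-tractable* if all the sums in Eq. 1 can be computed in time $O(T)$, for every $G\in\mathcal G$ and every $\mathbf x$.

**Definition 2.2** (tree-decompositions & BCTW). A *tree-decomposition* of a graph is a tree whose nodes $t$ carry vertex sets $X_t$, called *bags*. Every edge must have both ends in some bag, and the nodes whose bags contain any given vertex must form a nonempty subtree. A graph has *treewidth less than $k$* if it has a tree-decomposition with bags of size at most $k$. A family is *BCTW* if, for some constant $k$, every member has a tree-decomposition whose bags have size at most $k$ and induce connected subgraphs.

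**Theorem 2.3.** *Let $\mathcal G$ be a BCTW family. For every $f:\mathbb R\to\mathbb C$, the pair $(\mathcal G,f)$ is $N\log^2N$-tractable. For $f(z)=\exp(-\lambda z)$, it is $N\log N$-tractable. Both bounds include pre-processing, which takes time $O(N\log N)$.*

The first assertion is the theorem of Choromanski et al. (2023). Their further assumption $|E|=O(N)$ holds automatically, by (T1) below. For exponential kernels, they state the bound $O(N\log^{1.383}N)$.

A cycle is *geodesic* if it contains a shortest path of $G$ between any two of its vertices. Diestel & Müller (2018) proved that a family is BCTW exactly when both its treewidth and the lengths of its geodesic cycles are bounded. This gives the following reformulation (see also Sec. A.3).

**Corollary 2.4.** *The bounds of Theorem 2.3 hold for every family with bounded treewidth and geodesic cycles of bounded length.*

**Standard tools.** The proof of Theorem 2.3 uses the following facts.

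- **(T1)** In a tree-decomposition, the nodes whose bags meet a given connected vertex set form a subtree. If the graph is connected, adjacent nonempty bags intersect. An $n$-vertex graph of treewidth less than $k$ has at most $kn$ edges, and its subgraphs also have treewidth less than $k$. (See Diestel, 2017, Chapter 12.)
- **(T2)** For fixed $k$, given an $n$-vertex graph of treewidth less than $k$, a tree-decomposition with bags of size at most $k$ can be found in time $O(n)$ (Bodlaender, 1996). Its bags need not be connected. The original proof also starts from a linear-time algorithm of this kind.
- **(T3)** The Hankel matrix $\mathbf H_n=[f(a+b)]_{0\le a,b<n}$ can be applied to a vector in time $O(n\log 2n)$ by the FFT.

### 2.2 Towards RegionIntegrator: Regions and Signatures

Fix a connected graph $G$ that has a tree-decomposition with connected bags of size at most $k$. Hidden constants depend only on $k$, and $\mathrm{dist}$ without a subscript always refers to $G$.

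For $U\subseteq V$, the *boundary* $\partial U$ is the set of vertices outside $U$ with a neighbor in $U$. Write $\overline U=U\cup\partial U$.

**Definition 2.5** (regions & signatures). A nonempty set $A\subseteq V$ is a *region* if $|\partial A|\le4k$ and $G[\overline A]$ is connected. For a region $A\ne V$ and a vertex $w\notin A$, put

$$\tau_w=\min_{p\in\partial A}\mathrm{dist}(w,p),\qquad \rho_w[p]=\mathrm{dist}(w,p)-\tau_w\quad(p\in\partial A). \tag{2}$$

The vector $\rho_w$ is the *signature* of $w$ with respect to $A$.

**Lemma 2.6** (few signatures outside). *For every region $A\ne V$, the vertices outside $A$ have at most $(8k^2+2)^{4k}$ distinct signatures.*

For example, let $A$ consist of $m$ consecutive inner vertices of a path. The outside vertices have just two signatures, $(0,m+1)$ and $(m+1,0)$, although the entries are large. Applying Eq. 2 to the inside vertices would produce $m$ different vectors. This is why we classify only the outside.

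**Lemma 2.7** (splitting). *Given a region $U$ and the graph $G[\overline U]$, one can partition $U$ in time $O(|U|)$ into a set $S$ with $|S|\le2k$ and $O(1)$ regions. Each of these regions $A$ satisfies $|A|\le|U|/2$ and $\partial A\subseteq S\cup\partial U$.*

Both lemmas are proved in Appendix A. Only the first uses connected bags.

### 2.3 The Algorithm

*Proof of Theorem 2.3.* For $Z\subseteq V$, write

$$i_Z(v)=\sum_{w\in Z}f(\mathrm{dist}(w,v))\,x_w .$$

A call of RegionIntegrator receives a region $U$, the graph $G[\overline U]$, and the values of $\mathrm{dist}$ on $\partial U\times U$. It returns $i_U(v)$ for all $v\in U$. The first call has $U=V$, whose boundary is empty.

Put $n=|\overline U|$, so that $n\le|U|+4k=O(|U|)$. By (T1), $G[\overline U]$ has $O(n)$ edges.

**Step 1: Splitting & distances.** Partition $U$ by Lemma 2.7, and run a breadth-first search in $G[U]$ from each $s\in S$. A shortest path of $G$ from $s$ to $u\in U$ either stays in $U$ or visits $\partial U$. Hence

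$$\mathrm{dist}(s,u)=\min\Big\{\mathrm{dist}_{G[U]}(s,u),\ \min_{p\in\partial U}\big(\mathrm{dist}(p,s)+\mathrm{dist}(p,u)\big)\Big\}, \tag{3}$$

where a missing path or an empty minimum counts as $\infty$. After $O(n)$ work we know $\mathrm{dist}$ on $(S\cup\partial U)\times U$. In particular, we know it on $\partial A\times U$ for every region $A$ of the partition.

**Step 2: Computing $i_U$ on $S$.** Sum directly, in time $O(n)$.

Every other vertex $v\in U$ lies in one region $A$ of the partition, and $i_U(v)=i_A(v)+i_{U\setminus A}(v)$. We perform the next two steps for each of these $O(1)$ regions.

**Step 3: Computing $i_A$ on $A$.** Recurse on $A$. The graph $G[\overline A]$ is extracted from $G[\overline U]$ in time $O(n)$, and Step 1 supplies the distances.

**Step 4: Computing $i_{U\setminus A}$ on $A$.** Compute $\tau_w$ and $\rho_w$ with respect to $A$ for all $w\in U\setminus A$, and group these vertices by signature. By Lemma 2.6 there are $O(1)$ groups, so this takes time $O(n)$.

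Every path from $w\in U\setminus A$ to $v\in A$ meets $\partial A$. Therefore

$$\mathrm{dist}(w,v)=\tau_w+\beta_{\rho_w}(v),\qquad\text{where}\quad \beta_\rho(v)=\min_{p\in\partial A}\big(\rho[p]+\mathrm{dist}(p,v)\big). \tag{4}$$

Both summands are nonnegative integers. Their sum is less than $n$, because $G[\overline U]$ is connected. For each signature $\rho$ that occurs and each $0\le a<n$, let $\mathbf z_\rho[a]$ be the sum of $x_w$ over the $w\in U\setminus A$ with $\rho_w=\rho$ and $\tau_w=a$. Then

$$i_{U\setminus A}(v)=\sum_\rho\sum_{a=0}^{n-1}f\big(a+\beta_\rho(v)\big)\,\mathbf z_\rho[a]=\sum_\rho(\mathbf H_n\mathbf z_\rho)[\beta_\rho(v)]. \tag{5}$$

So this step costs $O(1)$ products with $\mathbf H_n$ and $O(n)$ further operations.

**Time complexity.** Each recursive call at least halves the size of the region, and a one-vertex region makes no calls. There are thus at most $1+\log_2N$ levels. The regions on one level are disjoint, and by (T3) a call on $U$ costs $O(|U|\log N)$ apart from its recursive calls. The total is $O(N\log^2N)$.

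Everything except the Hankel products costs $O(N)$ per level. This includes all the regions, distances and signatures, which gives the pre-processing bound. If $f(z)=\exp(-\lambda z)$, then $\mathbf H_n=\mathbf h\mathbf h^\top$ with $\mathbf h[a]=\exp(-\lambda a)$. Each product then takes time $O(n)$, and the total is $O(N\log N)$. ∎

## 3 Conclusion

Exact integration on BCTW graphs needs only ordinary tree-decompositions, breadth-first search and the FFT. Connected bags play no part in the correctness of the algorithm. They serve only to bound the number of terms in Eq. 5, and for that purpose they never have to be found.

## Appendix A: Theoretical Analysis

### A.1 Proof of Lemma 2.6

Fix $w\notin A$. We find a set $Q\subseteq\partial A$ such that

- (a) every path from $w$ to $\partial A$ meets $Q$;
- (b) any two vertices of $Q$ are at distance at most $8k^2$.

This suffices. By (a),

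$$\tau_w=\min_{q\in Q}\mathrm{dist}(w,q),\qquad \rho_w[p]=\min_{q\in Q}\big(\rho_w[q]+\mathrm{dist}(q,p)\big)\quad(p\in\partial A).$$

The second equality shows that $\rho_w$ is determined by $Q$ and its entries on $Q$. The first equality and (b) place those entries in $\{0,\dots,8k^2\}$. Each vertex of $\partial A$ is thus either absent from $Q$ or carries one of $8k^2+1$ values, which leaves at most $(8k^2+2)^{4k}$ possibilities.

If $w\in\partial A$, take $Q=\{w\}$. Otherwise let $D$ be the component of $G-\overline A$ containing $w$, and take $Q=\partial D$. Then $Q\subseteq\overline A$. No vertex of $A$ has a neighbor in $D$, so in fact $Q\subseteq\partial A$. A path from $w$ to $\partial A$ must leave $D$, which proves (a).

For (b), let $q,q'\in Q$, and consider a tree-decomposition of $G$ with connected bags of size at most $k$. Follow the tree path from a bag containing $q$ to a bag containing $q'$. The sets $\overline A$ and $\overline D$ are connected and both contain $q$ and $q'$, so by (T1) every bag on this path meets both sets. **Every such bag meets $Q$.** Otherwise it would have a vertex in $D$ and a vertex outside $D$; being connected, it would then contain a vertex of $\partial D=Q$ after all.

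Pick a vertex of $Q$ in each of these bags. Consecutive bags intersect by (T1), and each bag has diameter less than $k$. We obtain a sequence in $Q$ from $q$ to $q'$ whose consecutive terms are at distance at most $2k$. Cutting out the stretches between repeated terms leaves at most $|Q|\le4k$ terms. Hence $\mathrm{dist}(q,q')\le8k^2$. ∎

### A.2 Proof of Lemma 2.7

Let $H=G[\overline U]$. By (T1) and (T2), we can compute a tree-decomposition $\mathcal T$ of $H$ with bags of size at most $k$. Root it arbitrarily.

**1. Choosing $S$.** Given $W\subseteq\overline U$, assign each vertex of $W$ to one node whose bag contains it. Let $t$ be a deepest node whose subtree receives at least $|W|/2$ vertices. Every component of $\mathcal T-t$ then receives at most $|W|/2$. By (T1), the bags meeting a component of $H-X_t$ all lie in one component of $\mathcal T-t$. So every component of $H-X_t$ contains at most $|W|/2$ vertices of $W$.

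Do this for $W=U$ and for $W=\partial U$. Let $X$ be the union of the two bags found, and put $S=X\cap U$. Then $|S|\le|X|\le2k$.

Let $C$ be a component of $G[U\setminus S]$. Then $\partial C\subseteq S\cup\partial U$, so $\partial C\setminus X\subseteq\partial U$. The set $C\cup(\partial C\setminus X)$ is connected in $H-X$. Therefore

$$|C|\le|U|/2,\qquad |\partial C|\le|X|+|\partial U|/2\le4k.$$

Also $\partial C\ne\emptyset$, since $G$ is connected and $C\ne V$.

**2. Merging components.** Sort the components into at most $2^{6k}$ classes according to their boundary, a subset of $S\cup\partial U$. Within each class, add components to a group one at a time, starting a new group whenever the current one would exceed $|U|/2$ vertices. Two consecutive groups together have more than $|U|/2$ vertices, so each class yields at most three groups.

The union $A$ of a group has the same boundary as each of its members $C$. The connected sets $\overline C$ all contain this nonempty boundary, so their union $\overline A$ is connected. Thus $A$ is a region with $|A|\le|U|/2$ and $\partial A\subseteq S\cup\partial U$.

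Each operation above takes time linear in the size of $H$, which is $O(|U|)$. ∎

### A.3 The Treewidth Hypothesis in Corollary 2.4

This remark is not needed for Theorem 2.3. Corollary 2.5 of Choromanski et al. (2023) is stated for sparse graphs with short geodesic cycles, with no bound on treewidth. Such graphs need not be BCTW. Square grids with an added universal vertex are sparse and have diameter two, but their treewidth is unbounded.

That broader statement would also refute the Strong Exponential Time Hypothesis, under which no $O(m^{2-\varepsilon})$-time algorithm distinguishes diameter two from diameter three in $m$-edge graphs (Roditty & Vassilevska Williams, 2013). Indeed, attach $m$ leaves to such a graph. The result is sparse and has no geodesic cycle longer than seven. Let $f$ be the indicator of $\{3\}$ and let $\mathbf x$ be the indicator of the original vertices. The original diameter is three exactly when $i(v)\ne0$ at some original vertex. For this reason Corollary 2.4 keeps the treewidth hypothesis.
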